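\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{specialcase}{Special Case}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\caln}{\mathcal{N}}
\newcommand{\calh}{\mathcal{H}}
\newcommand{\call}{\mathcal{L}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{av}

\title{Causal Inference in Bipartite Experiments\\ when Almost All Intervention Sets Overlap}
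\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider bipartite experiments in which each outcome is an arbitrary bounded function of the treatments of at most $d$ intervention units. Existing consistency theorems for the all-or-none effect under Bernoulli assignment require that almost no pairs of outcome units share an intervention unit. We show that this requirement can be removed by changing the estimator. We construct a weighting estimator whose error is governed by the \emph{congestion} $r$ of the estimand, an aggregate measure of positivity. Under a Bernoulli design with outcomes in $[-1,1]$, it is unbiased with variance at most $12r\lceil\log_2(d+1)\rceil$ whenever this number is below one. Our bound for general designs contains the consistency theorems of \citet{psim} as special cases, and it covers graphs on which both the inverse probability weighted and the H\'ajek estimators are inconsistent. On every graph, congestion locates the boundary of consistent estimation under Bernoulli assignment up to a factor of order $\log d$, and this factor is unavoidable. We give a necessary and sufficient condition on the graphs for consistency at all treatment probabilities. When $d^4r\to0$, we show that the worst minimax risk for the all-treated mean at treatment probability $p$ is $(1+o(1))(1-p)r$.
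\end{abstract}

\section{Introduction}

A bipartite experiment assigns treatments to $N$ \emph{intervention} units and records outcomes on $M$ \emph{outcome} units \citep{zigler}. A known graph lists, for each outcome unit, the \emph{intervention set} of units whose treatments may affect it. Often the intervention units are few, and two outcome units picked at random are likely to have one in common:

\begin{itemize}
\item[]\textbf{Air pollution:} A large power plant lies upwind of a sizeable share of a country's population, and every community lies downwind of several plants.
\item[]\textbf{Transportation:} A journey uses several segments of a network, and many journeys pass through the same trunk segments.
\item[]\textbf{Online marketplaces:} Promotions are randomized over product categories, and each of a very large number of customers shops in several categories.
\end{itemize}

\citet{psim}, henceforth PSIM, develop a design-based theory for such experiments that leaves the response of each outcome unit to its intervention set unrestricted. Their main results, Theorems 2 and 4, show that the inverse probability weighted (IPW) estimator is consistent under a positivity condition and a correlation condition. For the effect of treating all versus none of the intervention units under Bernoulli assignment, these conditions force the fraction of overlapping pairs of intervention sets to vanish. They also force the average size of an intervention set to be $o(\sqrt N)$.

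This paper shows that neither restriction is needed for consistent estimation. What matters instead is a quantity that we call \emph{congestion}. To describe it in the simplest case, let $q$ be the smallest number such that, for every $t\ge1$, any $t$ intervention units are jointly connected to at most a fraction $q^t$ of the outcome units. For the all-treated mean under Bernoulli assignment with probability $p$, the congestion is $r=q/p$. Let $d$ be the size of the largest intervention set.

Our main result, Theorem \ref{thm:main}, is a finite-sample error bound for a new weighting estimator, under general designs and for arbitrary stochastic interventions. The analyst designates some intervention units as \emph{hubs}, and the correlation condition is imposed only on the others. With no hubs, we recover the two theorems of PSIM. When every unit is a hub, the correlation condition disappears, and under Bernoulli, biased coin or complete randomization the estimator is consistent whenever $r\log(d+1)\to0$. There are graphs satisfying this condition in which almost all pairs of intervention sets overlap, and $d$ can be of any order $o(N/\log N)$.

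We then ask what is possible for arbitrary estimators. Theorem \ref{thm:converse} shows that small risk is possible only if the congestion is at most one after a small part of the estimand is discarded. Theorem \ref{thm:iff} replaces the sufficient conditions of PSIM for Bernoulli designs by a necessary and sufficient one. Theorem \ref{thm:sharp} gives the optimal rate, with its exact constant, when $d^4r\to0$. Section \ref{sec:illustration} shows that the logarithm in our consistency condition cannot be removed. We do not determine whether the logarithm is needed in the \emph{rate} when $r$ lies between $d^{-4}$ and $1/\log d$.

\subsection{Related work on consistency under interference and on spread measures}

Weighting estimators under general interference were developed by \citet{aronow}. For the all-or-none effect in a Bernoulli bipartite experiment, \citet{lu} prove consistency when $d$ is bounded and the largest number $d_I$ of outcome units connected to an intervention unit is $o(M)$. Under a linear outcome model, \citet{harshaw} require $d_Id^3=o(M)$. \citet{loomba} study off-policy estimation under Bernoulli designs, and their consistency theorem requires each unit's influence set to meet a vanishing fraction of the others. All these conditions make overlap between intervention sets rare.

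Two recent papers take a minimax view. \citet{khs} optimize over designs and estimators. Their upper bound is based on the largest eigenvalue of a trimmed conflict graph, and for the all-or-none effect it stays of constant order when a positive fraction of pairs overlap. \citet{karwa26} also treat the fixed-design problem that we study. They bound the risk from below through the probability that a set of potential outcomes is entirely missing, and we use the simplest case of that bound. Their upper bounds use Horvitz--Thompson estimators and conditional or shrunken versions of them, and they give an example in which Horvitz--Thompson is not rate optimal. Unbiased weights that depend on the whole assignment vector, as ours do, were considered by \citet{sussman} and \citet{karwa23}. We know of no earlier general guarantee of consistency for the all-or-none effect, with unrestricted outcomes, when almost all intervention sets overlap.

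Our main tool comes from combinatorics. The number $q$ is the \emph{spread} parameter of \citet{talagrand}. That a random set of density of order $q\log d$ is likely to contain a member of a $q$-spread family is the spread lemma of \citet{alwz} and \citet{fknp}. We prove the version that we need by the minimal fragment argument of \citet{parkpham}, in the product form of \citet{parkvondrak}, and claim no novelty for that step. The spread lemma says that some relevant potential outcome is observed. Our contribution is to turn this into an unbiased estimator with small variance, and to prove converses. Other borrowed ideas are credited where they are used.

\section{Setup}

\subsection{Units, graph and potential outcomes}

Let $\caln=\{1,\dots,N\}$ be the intervention units. Their treatments $\bm W\in\{0,1\}^N$ are drawn from a known design. Outcome unit $m\in\{1,\dots,M\}$ has a known, nonempty intervention set $\caln_m\subseteq\caln$. Potential outcomes are fixed, and we keep the two assumptions that PSIM place on them.

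\begin{assumption}[{\sc Bipartite SUTVA and bounded outcomes}]\label{ass:main}
The observed outcome of unit $m$ is $Y_m=Y_m(\bm W_{\caln_m})$, where $Y_m(\cdot)$ is an arbitrary function from $\{0,1\}^{\caln_m}$ to $[-B,B]$.
\end{assumption}

This assumption is in force throughout. Limits are taken along a sequence of graphs, designs and estimands, with $B$ fixed. We suppress the index of the sequence.

\subsection{Designs that contain an independent sub-experiment}

Choose a set $\calh\subseteq\caln$ of \emph{hubs}, and let $\call=\caln\setminus\calh$. Any choice made before the experiment is allowed, including $\calh=\emptyset$ and $\calh=\caln$. Put
\[
d=\max_m|\caln_m\cap\calh|,\qquad J=\lceil\log_2(d+1)\rceil .
\]
We ask that the treatments of the hubs become independent once some of them are hidden. The symbol $*$ denotes a hidden treatment.

\begin{definition}[{\sc Independent sub-experiment}]\label{def:sub}
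The design contains an independent sub-experiment on $\calh$, with \emph{rates} $p_{n,a}>0$ and \emph{defect} $\delta$, if $\bm W$ can be coupled with a vector $\bm X\in\{0,1,*\}^{\calh}$ such that:
\begin{enumerate}
\item[(i)] the variables $X_n$, $n\in\calh$, and the vector $\bm W_\call$ are mutually independent, and $\Prob(X_n=a)=p_{n,a}$ for $a=0,1$;
\item[(ii)] the event $\cale=\{X_n\in\{W_n,*\}\text{ for all }n\in\calh\}$ has probability at least $1-\delta$.
\end{enumerate}
\end{definition}

The analyst can generate $\bm X$ from its conditional law given $\bm W$, so the experiment itself is unchanged. Every design satisfies the definition with $\calh=\emptyset$ and $\delta=0$. The following designs satisfy it for every $\calh$. Proofs of these and all later statements are in the supplement.

\begin{specialcase}[Bernoulli designs]\label{sc:bern}
If the treatments are independent with probabilities in $(0,1)$, take $\bm X=\bm W_\calh$. Then $p_{n,a}=\Prob(W_n=a)$ and $\delta=0$.
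\end{specialcase}

\begin{specialcase}[Sequentially positive designs]\label{sc:seq}
Suppose that, in some ordering of the hubs, the conditional probability of $W_n=a$ given $\bm W_\call$ and the treatments of the earlier hubs is always at least $p_{n,a}$. Then the definition holds with these rates and $\delta=0$. This includes biased coin designs. It also includes every mixture of Bernoulli designs with probabilities in $[p,1-p]$, in which all pairs of treatments may be correlated.
\end{specialcase}

\begin{specialcase}[Complete randomization]\label{sc:crd}
If a fraction $f_a>0$ of the units is assigned to level $a$ completely at random, the definition holds with $p_{n,a}=f_a/2$ and $\delta\le4\exp\{-|\calh|\min(f_0,f_1)^2/8\}$. Under stratified complete randomization, these bounds are summed over the strata that contain hubs.
\end{specialcase}

\section{Estimands}

\subsection{Average outcomes under stochastic interventions}

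A stochastic intervention $h=(h_1,\dots,h_M)$ specifies a distribution $h_m$ on $\{0,1\}^{\caln_m}$ for each outcome unit. We call a pair $c=(m,\bm w)$ with $h_m(\bm w)>0$ a \emph{cell}. It has mass $\mu_c=h_m(\bm w)/M$ and value $y_c=Y_m(\bm w)$, and it is \emph{observed} when $\bm W_{\caln_m}=\bm w$. The estimand is
\[
\overline Y_h=\frac1M\sum_{m=1}^M\sum_{\bm w}h_m(\bm w)Y_m(\bm w)=\sum_c\mu_cy_c .
\]
Point masses give the all-treated and all-control means $\overline Y(\bm1)$ and $\overline Y(\bm0)$. The all-or-none effect $\overline Y(\bm1)-\overline Y(\bm0)$ and the effects of stochastic interventions are differences of two such means. The status quo effects of PSIM are differences between such a mean and the observed average outcome. It is therefore enough to estimate $\overline Y_h$.

For a given graph, design and intervention, the minimax risk is
\[
\risk=\inf_{\widehat Y}\ \sup\ \E\big(\widehat Y-\overline Y_h\big)^2 .
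\]
The infimum is over all functions of the treatments and observed outcomes, and the supremum is over potential outcomes in $[-1,1]$. The zero estimator shows that $\risk\le1$. We call the estimand \emph{consistently estimable} if $\risk\to0$.

\subsection{The congestion of an estimand}

A \emph{pattern} is a set of pairs $(n,a)\in\calh\times\{0,1\}$ in which each hub appears at most once. The pattern of the cell $c=(m,\bm w)$ is $\sigma(c)=\{(n,w_n):n\in\caln_m\cap\calh\}$.

\begin{definition}[{\sc Congestion}]\label{def:cong}
The congestion of $\mu$ is
\[
r=\max_{T\ne\emptyset}\left(\frac{\mu\{c:T\subseteq\sigma(c)\}}{\prod_{(n,a)\in T}p_{n,a}}\right)^{1/|T|},
\]
where $T$ ranges over patterns. If there are no hubs, $r=0$.
\end{definition}

The numerator is the share of the estimand that can be observed only if the treatments in $T$ occur. The denominator is the probability that the sub-experiment supplies them. Congestion is thus a positivity measure, aggregated over outcome units. It is controlled by the graph parameter
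\begin{equation}\label{eq:q}
q=\max_{\emptyset\ne S\subseteq\caln}\left(\frac{|\{m:S\subseteq\caln_m\}|}{M}\right)^{1/|S|}.
\end{equation}
Indeed, the cells of one outcome unit have total mass $1/M$, so $r\le q/\min p_{n,a}$ for every $h$. For $\overline Y(\bm1)$ under a Bernoulli design with common probability $p$ and $\calh=\caln$, we have $r=q/p$.

\section{Estimation}

\subsection{Additional notation}

Units outside $\calh$ are handled by ordinary inverse probability weights. For $c=(m,\bm w)$ let
\[
L_c=\frac{I(W_n=w_n\text{ for all }n\in\caln_m\cap\call)}{\Prob(W_n=w_n\text{ for all }n\in\caln_m\cap\call)},
\]
and assume that the denominators are positive. Below, $\sigma$ ranges over the patterns of cells, and $\nu_\sigma=\mu\{c:\sigma(c)=\sigma\}>0$. Define
\[
D=\sum_{c,c'}\mu_c\mu_{c'}\,|\mathrm{Cov}(L_c,L_{c'})|,
\qquad
\Lambda=\sum_\sigma\nu_\sigma\,\E\bigg[\Big(\frac1{\nu_\sigma}\sum_{c:\sigma(c)=\sigma}\mu_cL_c\Big)^2\bigg].
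\]
These measure the correlation and the size of the weights attached to $\call$. If $\calh=\caln$, then $L_c=1$, $D=0$ and $\Lambda=1$.

\subsection{Estimation under general designs}

Put $\theta=6Jr$ and suppose that $\theta\le1$. The estimator is built in three steps.

First, subsample the hubs. Let $U$ contain each hub independently with probability $\theta$, independently of $(\bm W,\bm X)$. Set $Z_n=X_n$ for $n\in U$ and $Z_n=*$ otherwise. We say that $\bm Z$ \emph{reveals} $\sigma$ if $Z_n=a$ for all $(n,a)\in\sigma$, and write $I_\sigma$ for the indicator of this event.

Second, share a total weight of less than two among the revealed patterns:
\begin{equation}\label{eq:cal}
\omega_\sigma(\bm Z)=\frac{2\lambda_\sigma I_\sigma}{1+\sum_{\sigma'}\lambda_{\sigma'}I_{\sigma'}},
\qquad\text{with scores $\lambda_\sigma>0$ chosen so that}\quad
\E\,\omega_\sigma(\bm Z)=\nu_\sigma\ \text{ for all }\sigma .
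\end{equation}

Third, average over the auxiliary randomness:
\begin{equation}\label{eq:est}
F=\sum_c\omega_{\sigma(c)}(\bm Z)\,\frac{\mu_cL_c}{\nu_{\sigma(c)}}\,y_c,
\qquad
\widehat Y_h=\E\big[I(\cale)F\mid\bm W\big].
\end{equation}

\begin{theorem}[Consistency under general designs]\label{thm:main}
Suppose that the design contains an independent sub-experiment on $\calh$ with defect $\delta$, and that $6Jr\le1$.
\begin{enumerate}
\item[(a)] Scores satisfying \eqref{eq:cal} exist. The estimator $\widehat Y_h$ is a sum of the observed outcomes with nonnegative weights that do not depend on the outcomes. It is unbiased if $\delta=0$.
\item[(b)] Its mean squared error satisfies
\[
\E\big(\widehat Y_h-\overline Y_h\big)^2\le B^2\big(D+12Jr\Lambda+\delta\big).
\]
In particular, it is consistent, uniformly over the potential outcomes, if $D$, $Jr\Lambda$ and $\delta$ tend to zero.
\item[(c)] If $\calh=\caln$ and $\delta=0$, then $\Prob\big(|\widehat Y_h-\overline Y_h|\ge x\big)\le2\exp\{-x^2/(48JrB^2)\}$ for all $x>0$.
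\end{enumerate}
\end{theorem}

Each step has its own purpose. When many intervention sets overlap, the total IPW weight is usually near zero and occasionally enormous. The ratio in \eqref{eq:cal} caps the total weight, and the scores remove the bias that a ratio would otherwise create. The result is unbiased for a single subsample, but it is not yet accurate. Averaging over subsamples then reduces its variance by the factor $\theta$. Low congestion is what allows $\theta$ to be small. Part (c) gives confidence intervals that are valid in finite samples.

\begin{remark}[The theorems of PSIM are the case of no hubs]\label{rem:psim}
If $\calh=\emptyset$, the only pattern is empty and has weight one. Then $\widehat Y_h$ is the IPW estimator, and the bound is $B^2D$. Let $R_{cc'}=\E(L_cL_{c'})$. Since $\sum\mu_c\mu_{c'}(R_{cc'}-1)$ is a variance, $D\le2\sum\mu_c\mu_{c'}(R_{cc'}-1)_+$. Separating pairs of cells of the same outcome unit from the rest, and using $(R-1)_+\le R|R-1|$ for the rest, gives
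\[
D\le2\big(\Delta/M+\kappa\Gamma^*/M^2\big).
\]
Here, as in Theorem 4 of PSIM, $\Delta$ is the largest second moment of an IPW weight, $\kappa$ counts the ordered pairs of outcome units with dependent assignments, and $\Gamma^*$ is the maximum over those pairs of $\sum_{\bm w,\bm w'}h_m(\bm w)h_{m'}(\bm w')R_{cc'}|R_{cc'}-1|$. Their conditions are $\Delta=o(M)$ and $\kappa\Gamma^*=o(M^2)$. In the notation of their Theorem 2, one has directly $D\le1/(M\gamma)+\kappa\gamma^*/M^2$. Both sets of conditions imply $D\to0$.
\end{remark}

At the other extreme, no correlation condition remains.

\begin{corollary}[Consistency without a correlation condition]\label{cor:all}
Suppose that the design contains an independent sub-experiment on $\calh=\caln$ with all rates at least $p$ and defect $\delta$. Then, for every stochastic intervention,
\[
\risk\le\frac{12\,q\,\lceil\log_2(d+1)\rceil}{p}+\delta .
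\]
Under Bernoulli, sequentially positive or completely randomized designs with rates bounded away from zero, $\widehat Y_h$ is consistent whenever $q\log(d+1)\to0$.
\end{corollary}

Intermediate choices of $\calh$ suit graphs with both widely shared and local intervention units. For example, take a Bernoulli design with fixed $p$, and suppose that each outcome unit has a bounded number of neighbors in $\call$. Then $\Lambda$ is bounded, and $D\to0$ if the fraction of pairs of outcome units that share a unit of $\call$ vanishes. The number of pairs that share a hub is unrestricted.

No sharper analysis of the IPW estimator could give Corollary \ref{cor:all}. Consider $\overline Y(\bm1)$ under Bernoulli assignment with all outcomes equal to one. Let $s_n$ be the fraction of outcome units connected to $n$, so that $\bar d=\sum_ns_n$ is the average size of an intervention set. Projecting the IPW estimator on the span of the variables $W_n-p$ shows that its variance is at least
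\[
\frac{1-p}{p}\sum_ns_n^2\ \ge\ \frac{1-p}{p}\,\frac{\bar d^{\,2}}{N}.
\]
The sum $\sum_ns_n^2$ is the mean size of the intersection of two intervention sets. So the IPW variance can vanish only if overlap is rare and $\bar d=o(\sqrt N)$.

\begin{remark}[Computation]
The logarithms of the scores minimize the smooth convex function \eqref{eq:phi} below, whose gradient can be simulated. Solving \eqref{eq:cal} is formally the inversion of market shares in a logit model with random choice sets \citep[compare][]{berry}. If $\calh=\caln$, $\delta=0$, and the equations hold with total absolute error $\eps$, the proof gives bias at most $B\eps$ and variance at most $4\theta B^2$. The number of patterns is at most $M$ for $\overline Y(\bm1)$, but it can reach $2^dM$ for general $h$.
\end{remark}

\subsection{Necessary and sufficient conditions for consistency}

From now on $\calh=\caln$. A negligible group of outcome units can inflate the congestion without affecting consistency, so a converse has to allow trimming. Let $r(\eps)$ be the smallest congestion of a measure $\mu'$ with $0\le\mu'\le\mu$ and total mass at least $1-\eps$.

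\begin{theorem}[Congestion locates the boundary on every graph]\label{thm:converse}
Fix any graph and any stochastic intervention.
\begin{enumerate}
\item[(a)] Under every design there is a measure $0\le\mu'\le\mu$, of total mass at least $1-\sqrt\risk$, such that every pattern $T$ satisfies
\[
\mu'\{c:T\subseteq\sigma(c)\}\le\Prob\big(W_n=a\text{ for all }(n,a)\in T\big).
\]
\item[(b)] Under a Bernoulli design, for every $\eps\in[0,1)$,
\[
\risk\le\eps^2+12J\,r(\eps),\qquad\text{and}\qquad\risk>\eps^2\ \text{ if }\ r(\eps)>1 .
\]
\end{enumerate}
\end{theorem}

For $\overline Y(\bm1)$ and a common treatment probability $p$, write $r(\eps)=q(\eps)/p$, where $q(\eps)$ depends only on the graph. No estimator has worst-case root mean squared error at most $\eps$ when $p<q(\eps)$. A trimmed version of ours has this accuracy when $p\ge16Jq(\eps/2)/\eps^2$.

The conditions in Corollary 1 of PSIM concern the graphs alone, and they give consistency for every fixed $p$. The next theorem characterizes the graph sequences for which this is possible. For these sequences, every stochastic intervention can be estimated under each of the designs above.

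\begin{theorem}[Characterization of consistent estimability]\label{thm:iff}
For a sequence of bipartite graphs, the following are equivalent.
\begin{enumerate}
\item[(a)] For every fixed $p\in(0,1)$, $\overline Y(\bm1)$ is consistently estimable under the Bernoulli design with probability $p$.
\item[(b)] For every fixed $p,\eps\in(0,1)$, under that design,
\[
\max_{A\subseteq\{1,\dots,M\}:\ |A|\ge\eps M}\ \Prob\big(\text{no }m\in A\text{ has a fully treated intervention set}\big)\to0 .
\]
\item[(c)] $\overline Y_h$ is consistently estimable for every sequence of stochastic interventions, under every sequence of designs containing independent sub-experiments on $\caln$ with rates bounded away from zero and defects tending to zero.
\end{enumerate}
\end{theorem}

The necessity of (b) is simple, because a large group that is never observed could have any outcomes. The content of the theorem is that observing a single member of each large group is enough. By Theorem \ref{thm:converse}, the three statements hold if $q(\eps)\log(d+1)\to0$ for every $\eps>0$, and they hold only if $q(\eps)\to0$ for every $\eps>0$. For bounded $d$ these two conditions coincide.

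\subsection{The exact rate when congestion is low}

When $r$ is polynomially small in $d$, the logarithm can be removed from the rate by allowing negative weights. Consider $\overline Y(\bm1)$ under Bernoulli assignment with probability $p$, so that $r=q/p$, and put $\eps=(d^4r)^{1/3}$.

Let $\bm a_m\in\{0,1\}^N$ be the indicator vector of $\caln_m$. Let $C$ be the matrix $M^{-1}\sum_m\bm a_m\bm a_m^\top$ with its diagonal set to zero. Let $\Pi$ be the orthogonal projection on the span of the eigenvectors of $C$ with eigenvalue above $\eps q$. Finally, let $\bm g_m$ be $\Pi\bm a_m$ with the coordinates in $\caln_m$ set to zero. Define
\[
\widetilde Y=\frac1M\sum_{m=1}^M\frac{I(\bm W_{\caln_m}=\bm1)}{p^{|\caln_m|}}\Big\{1-\sum_ng_{mn}\Big(\frac{W_n}p-1\Big)\Big\}Y_m .
\]
As in regression estimation for surveys, the factor in braces corrects for chance imbalance. It uses only treatments outside $\caln_m$, so it creates no bias.

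\begin{theorem}[Optimal rate and constant]\label{thm:sharp}
If $d^4r\le1$, then $\widetilde Y$ is unbiased for $\overline Y(\bm1)$ and
\[
\Var(\widetilde Y)\le B^2(1-p)\,r\,\big\{1+20(d^4r)^{1/3}\big\}.
\]
For fixed $p$, as $d^4r\to0$, the supremum of $\risk$ over graphs with intervention sets of size at most $d$ and congestion at most $r$ is $(1+o(1))(1-p)r$.
\end{theorem}

Even in this regime, where the IPW estimator is consistent, its variance can be $d$ times as large, as the next section shows.

\section{Illustration}\label{sec:illustration}

\subsection{Graphs in which almost all intervention sets overlap}

The \emph{grid graph} $\calg(d,k)$ has $N=dk$ intervention units in $d$ groups of size $k$. It has one outcome unit for each way of choosing one unit from every group. One may think of journeys with $d$ stages and $k$ parallel segments at each stage. This is a standard test case for the spread lemma.

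Here $q=1/k$, and two random outcome units have disjoint intervention sets with probability $(1-1/k)^d$. For the all-or-none effect under Bernoulli assignment, the conditions of PSIM require $k/d\to\infty$. Corollary \ref{cor:all} requires only $k/\log(d+1)\to\infty$. Between these two regimes, normalizing the IPW weights to sum to one, as the H\'ajek estimator does, is not enough.

\begin{proposition}[Failure of the standard estimators]\label{prop:fail}
Take two disjoint copies of $\calg(d,k)$ under Bernoulli assignment with $p=1/2$. Suppose that $d/k\to\infty$ and $k/\log d\to\infty$. The estimator \eqref{eq:est} of $\overline Y(\bm1)$ is consistent for all bounded potential outcomes. If all outcomes equal one, the IPW estimator converges in probability to zero. If the outcomes equal $1$ on one copy and $-1$ on the other, so that $\overline Y(\bm1)=0$, the absolute value of the H\'ajek estimator converges in probability to one.
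\end{proposition}

\begin{specialcase}[Random graphs]\label{sc:random}
Low congestion does not require a product structure. Let the intervention sets be independent uniform $d$-subsets of $\caln$, with $N\ge2$ and $M\ge2d\log_2N$. With probability at least $1-1/(N-1)$,
\[
q\le\max\big\{6d/N,\ (2d\log_2N/M)^{1/d}\big\}.
\]
With enough outcome units, Corollary \ref{cor:all} therefore applies to any $d=o(N/\log N)$.
\end{specialcase}

\subsection{Sharpness of the bounds}

\begin{proposition}[Lower bounds]\label{prop:lower}
Let outcomes lie in $[-1,1]$.
\begin{enumerate}
\item[(a)] On $\calg(d,k)$ under Bernoulli assignment with probability $p$, the estimand $\overline Y(\bm1)$ has $r=1/(pk)$ and
\[
\risk\ge\max\Big\{\frac{(1-p)r}{(1+\sqrt r)^2},\ 1-\exp\big(-d(1-p)^k\big)\Big\}.
\]
When all outcomes equal one, the IPW estimator has variance $\{1+(1-p)r\}^d-1$.
\item[(b)] On $\calg(d,k)$, every estimator of the all-or-none effect under every design has worst-case mean squared error at least $1/k$.
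\item[(c)] For each $k\ge2$ there is a graph with $d=k^k+k-1$ and $q\le2/k$ on which every estimator of the all-or-none effect under every design has worst-case mean squared error at least one.
\end{enumerate}
\end{proposition}

By part (a), the risk on the grid is at least $1-1/e$ once $r\log d\ge p^{-1}\log\{1/(1-p)\}$. Hence $\log(d+1)$ in Corollary \ref{cor:all} cannot be replaced by any function of smaller order. On the other hand, if the intervention sets are disjoint and of size $d$, the IPW variance is at most $1/(Mp^d)=r^d$. Any fixed $r<1$ then gives consistency as $d\to\infty$. So both ends of the logarithmic window in Theorem \ref{thm:converse} occur.

By part (b), assignment by fair coins followed by our estimator is within a factor $96J$ of the best design and estimator on the grid. By part (c), even a free choice of design cannot reduce the logarithm in the consistency condition below order $\log d/\log\log d$.

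\section{Discussion and directions for further research}

Overlap between intervention sets is not in itself an obstacle to estimation. An estimand becomes hard to estimate when a substantial share of it depends on treatment patterns that the design may fail to produce. Under Bernoulli assignment, congestion measures this up to a logarithmic factor, and Theorem \ref{thm:iff} gives an exact condition.

Our gain concerns the size of the intervention sets relative to the number of randomized units. It does not remove the need for many outcome units. If all intervention sets have size $d$ and $Mp^d\to0$, then with probability tending to one none is fully treated, and no estimator of $\overline Y(\bm1)$ is consistent. Our constants are also too large for small studies. In the railway application of PSIM, with $M=237$ and $d=9$, Corollary \ref{cor:all} is uninformative.

Several questions remain. For $r$ between $d^{-4}$ and $1/\log d$, our bounds on the worst minimax risk differ by a factor of order $\log d$. It would also be useful to have a central limit theorem for $\widehat Y_h$, and variance estimators that adapt to the observed outcomes. Finally, the bound in Theorem \ref{thm:main} can be evaluated before any outcome is seen, so it could guide the choice of the hubs and of the treatment probabilities.

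\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\Large Supplementary material\end{center}

\section{Proofs of theoretical results}

\subsection{Auxiliary results}

The first lemma is a form of the spread lemma in which the probability of containing a member of a family is compared with the mass of that family. The proof follows \citet{parkpham} and \citet{parkvondrak}.

\begin{lemma}\label{lem:spread}
Let $\Omega$ be a finite set, $J\ge0$ an integer, and $q_i\ge0$ numbers with $6Jq_i\le1$ for $i\in\Omega$. Let $\nu$ be a measure on the subsets of $\Omega$ with $\nu\{S:S\supseteq T\}\le\prod_{i\in T}q_i$ for all $T\subseteq\Omega$, including $T=\emptyset$. Let $V$ contain each $i$ independently with probability $6Jq_i$. Then every family $\cala$ of sets of size less than $2^J$ satisfies
\[
\nu(\cala)\le\tfrac32\,\Prob(V\text{ contains a member of }\cala).
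\]
\end{lemma}

\begin{proof}
Write $\calf^\uparrow$ for the collection of sets that contain a member of $\calf$, and $q^T=\prod_{i\in T}q_i$. Let $V_1,\dots,V_J$ be independent, each containing every $i$ independently with probability $6q_i$. We show by induction on $j\le J$ that every family $\calf$ of sets of size less than $2^j$ satisfies
\begin{equation}\label{eq:ind}
\nu(\calf^\uparrow)\le b_j\,\Prob(V_1\cup\dots\cup V_j\in\calf^\uparrow),
\qquad b_0=1,\quad b_j=b_{j-1}+\tfrac14(2/3)^{2^{j-1}} .
\end{equation}
This suffices, because $b_J\le1+\frac14\sum_{i\ge1}(2/3)^i=3/2$ and $V_1\cup\dots\cup V_J$ can be coupled to lie inside $V$.

For $j=0$, the family is empty or equals $\{\emptyset\}$, and \eqref{eq:ind} holds because $\nu$ has total mass at most one. Let $j\ge1$. For $v\subseteq\Omega$, let $\calf_v$ consist of the inclusion-minimal members of $\{S\setminus v:S\in\calf\}$. Let $\calf_v^-$ contain those of size less than $2^{j-1}$, and $\calf_v^+$ the others. Every member of $\calf$ contains a member of $\calf_v$. By the induction hypothesis for $\calf_v^-$,
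\begin{equation}\label{eq:split}
\nu(\calf^\uparrow)\le\nu\big((\calf_v^-)^\uparrow\big)+\sum_{T\in\calf_v^+}q^T
\le b_{j-1}\Prob(V_1\cup\dots\cup V_{j-1}\cup v\in\calf^\uparrow)+\sum_{T\in\calf_v^+}q^T .
\end{equation}
We average this inequality over $v$ distributed as $V_j$.

For each $z\in\calf^\uparrow$, fix a set $S_z\in\calf$ with $S_z\subseteq z$. Given $v$ and $T\in\calf_v^+$, put $z=v\cup T$, which lies in $\calf^\uparrow$. Then $S_z\setminus v\subseteq T$, so minimality gives $T=S_z\setminus v\subseteq S_z$. The pair $(z,T)$ determines $v=z\setminus T$, and
\[
\Prob(V_j=v)\,q^T=6^{-|T|}\,\Prob(V_j=z)\prod_{i\in T}(1-6q_i)\le6^{-|T|}\,\Prob(V_j=z).
\]
A set with at most $2^j-1$ elements has at most $2^{2^j-2}$ subsets of size at least $2^{j-1}$. The average of the last sum in \eqref{eq:split} is therefore at most
\[
2^{2^j-2}\,6^{-2^{j-1}}\,\Prob(V_j\in\calf^\uparrow)\le\tfrac14(2/3)^{2^{j-1}}\,\Prob(V_1\cup\dots\cup V_j\in\calf^\uparrow).
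\]
This proves \eqref{eq:ind}.
\end{proof}

Lemma \ref{lem:spread} will treat $(n,0)$ and $(n,1)$ as independent elements, whereas a unit receives only one treatment. The next lemma shows that this difference works in our favor. It uses the coordinate-by-coordinate comparison known in random graph theory as McDiarmid's coupling.

\begin{lemma}\label{lem:compare}
Let $Z_n\in\{0,1,*\}$, $n\in\calh$, be independent. Let $\xi_n\subseteq\{0,1\}$, $n\in\calh$, be independent random sets with $\Prob(a\in\xi_n)\le\Prob(Z_n=a)$ for $a=0,1$. For every family $\cala$ of patterns,
\[
\Prob\big(\text{some }\sigma\in\cala\text{ has }a\in\xi_n\text{ for all }(n,a)\in\sigma\big)\le\Prob(\bm Z\text{ reveals a member of }\cala).
\]
\end{lemma}

\begin{proof}
Take $\bm Z$ independent of the sets $\xi_n$, and replace $\xi_n$ by $\{Z_n\}\cap\{0,1\}$ one coordinate at a time. Condition on all coordinates other than $n$. A pattern mentions $n$ at most once. So either the event holds whatever the $n$th set is, or it holds exactly when that set meets some fixed, possibly empty, $A\subseteq\{0,1\}$. In the second case,
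$\Prob(\xi_n\cap A\ne\emptyset)\le\sum_{a\in A}\Prob(a\in\xi_n)\le\Prob(Z_n\in A)$.
No replacement decreases the probability.
\end{proof}

The first part of the next lemma is the variance drop inequality \citep{hoeffding48,madiman}.

\begin{lemma}\label{lem:drop}
Let $X_n$, $n\in\calh$, be independent with finite ranges. Let $U$ be independent of $\bm X$ and contain each $n$ independently with probability $\theta$. Let $F=f_U(\bm X_U)$ for some functions $f_u$, and put $\overline F=\E(F\mid\bm X)$. Then $\Var(\overline F)\le\theta\,\E F^2$. If $\theta>0$ and $|F|\le b$, then also $\E\exp\{t(\overline F-\E F)\}\le\exp(\theta b^2t^2/2)$ for all real $t$.
\end{lemma}

\begin{proof}
Put $P_u=\Prob(U=u)$, so that $\overline F=\sum_uP_uf_u$. Let $f_u=\sum_{T\subseteq u}f_{u,T}$ be the Hoeffding decomposition, in which components with different $T$ are orthogonal. Since $\sum_{u\supseteq T}P_u=\theta^{|T|}$, the Cauchy--Schwarz inequality gives
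\[
\Var(\overline F)=\sum_{T\ne\emptyset}\E\Big(\sum_{u\supseteq T}P_uf_{u,T}\Big)^2
\le\sum_{T\ne\emptyset}\theta^{|T|}\sum_{u\supseteq T}P_u\,\E f_{u,T}^2\le\theta\sum_uP_u\,\E f_u^2=\theta\,\E F^2 .
\]
The inequality of \citet{finner} states that $\E\prod_ug_u^{\alpha_u}\le\prod_u(\E g_u)^{\alpha_u}$ for positive functions $g_u$ of $\bm X_u$, provided $\alpha_u\ge0$ and $\sum_{u\ni n}\alpha_u\le1$ for all $n$. Take $\alpha_u=P_u/\theta$ and $g_u=\exp\{\theta t(f_u-\E F)\}$. By concavity of the logarithm and Hoeffding's lemma,
\[
\log\E e^{t(\overline F-\E F)}\le\frac1\theta\sum_uP_u\log\E g_u\le\frac1\theta\log\E e^{\theta t(F-\E F)}\le\frac{\theta b^2t^2}2 .\qedhere
\]
\end{proof}

The last lemma is the defect form of Hall's theorem.

\begin{lemma}\label{lem:flow}
Let $\bm Z$ have finite range, and let $O(\bm Z)$ be a set of cells. Suppose that $\mu(\cala)\le\Prob(O(\bm Z)\cap\cala\ne\emptyset)+\eps$ for every set $\cala$ of cells. Then there are weights $\omega_c(\bm Z)\ge0$, vanishing unless $c\in O(\bm Z)$, such that $\sum_c\omega_c\le1$, $\E\omega_c\le\mu_c$ for all $c$, and $\sum_c\E\omega_c\ge1-\eps$.
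\end{lemma}

\begin{proof}
Join a source to each cell $c$ with capacity $\mu_c$. Join $c$ with infinite capacity to each possible value $\bm z$ such that $c\in O(\bm z)$. Join $\bm z$ to a sink with capacity $\Prob(\bm Z=\bm z)$. A finite cut that leaves the cells $\cala$ on the source side has capacity at least $1-\mu(\cala)+\Prob(O(\bm Z)\cap\cala\ne\emptyset)\ge1-\eps$. By the max-flow min-cut theorem, there is a flow of at least this value. Let $\omega_c(\bm z)$ be the flow from $c$ to $\bm z$, divided by $\Prob(\bm Z=\bm z)$.
\end{proof}

\subsection{Estimation under general designs}

\begin{proof}[Proof of Special Cases \ref{sc:seq} and \ref{sc:crd}]
For a sequentially positive design, let $\pi_n(a)$ be the conditional probability of $W_n=a$ given $\bm W_\call$ and the earlier hubs. Using an independent uniform variable for each $n$, set $X_n=W_n$ with probability $p_{n,W_n}/\pi_n(W_n)$, and $X_n=*$ otherwise. Given $\bm W_\call$ and all earlier pairs $(W_{n'},X_{n'})$, the probability that $X_n=a$ is the constant $p_{n,a}$. This gives the required independence, and $\cale$ always holds.

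For complete randomization, draw $\bm W_\call$ from its marginal law, and draw $\bm X$ independently with independent coordinates and rates $f_a/2$. The vector $\bm W_\call$ determines the number $K_a$ of hubs that must receive level $a$. Let $K_a'=|\{n:X_n=a\}|$. If $K_a'\le K_a$ for both $a$, form $\bm W_\calh$ by assigning the remaining treatments uniformly at random to the hidden coordinates of $\bm X$. Otherwise draw $\bm W_\calh$ uniformly with counts $K_a$. The construction is invariant under permutations of $\calh$, so $\bm W_\calh$ has the correct law given $\bm W_\call$. By the inequalities of \citet{hoeffding63} for sampling with and without replacement, each of the four events $K_a<3f_a|\calh|/4$ and $K_a'>3f_a|\calh|/4$ has probability at most $\exp(-f_a^2|\calh|/8)$. Outside these events $\cale$ holds. Strata are treated independently.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
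The argument uses only that $\mu$ has total mass at most one. We will need this extension for Theorem \ref{thm:converse}.

\emph{Existence of the scores.} Regard $\nu$ as a measure on subsets of $\Omega=\calh\times\{0,1\}$. Its support consists of sets of size at most $d<2^J$. By Definition \ref{def:cong}, it satisfies the hypothesis of Lemma \ref{lem:spread} with $q_{(n,a)}=rp_{n,a}$, since a set that is not a pattern lies in no pattern. The coordinates of $\bm Z$ are independent, and $\Prob(Z_n=a)=\theta p_{n,a}=6Jq_{(n,a)}$. Lemma \ref{lem:spread}, followed by Lemma \ref{lem:compare} with $\xi_n=\{a:(n,a)\in V\}$, gives
\begin{equation}\label{eq:hall}
\nu(\cala)\le\tfrac32\,\Prob(I_\sigma=1\text{ for some }\sigma\in\cala)
\end{equation}
for every family $\cala$ of patterns of cells. Define
\begin{equation}\label{eq:phi}
\Phi(\bm x)=2\,\E\log\Big(1+\sum_\sigma e^{x_\sigma}I_\sigma\Big)-\sum_\sigma\nu_\sigma x_\sigma .
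\end{equation}
The logarithm is at least $\int_0^\infty I(\text{some }\sigma\text{ has }I_\sigma=1\text{ and }x_\sigma>t)\,dt$. Applying \eqref{eq:hall} to $\{\sigma:x_\sigma>t\}$ and integrating over $t$, we obtain
\[
\Phi(\bm x)\ge\frac43\sum_\sigma\nu_\sigma\max(x_\sigma,0)-\sum_\sigma\nu_\sigma x_\sigma\ge\frac13\sum_\sigma\nu_\sigma|x_\sigma| .
\]
So the smooth function $\Phi$ attains its minimum. With $\lambda_\sigma=e^{x_\sigma}$, its partial derivatives are $\E\omega_\sigma-\nu_\sigma$. A minimizer therefore solves \eqref{eq:cal}.

\emph{Only observed outcomes are used.} Suppose that $\cale$ holds and $\omega_{\sigma(c)}(\bm Z)L_c\ne0$ for $c=(m,\bm w)$. Then $W_n=Z_n=w_n$ on $\caln_m\cap\calh$, and $W_n=w_n$ on $\caln_m\cap\call$. So $c$ is observed. In \eqref{eq:est}, the coefficient of $y_c$ is thus nonnegative, free of the outcomes, and zero unless $c$ is observed.

\emph{Mean and variance.} Put $\tilde y_\sigma=\nu_\sigma^{-1}\sum_{c:\sigma(c)=\sigma}\mu_cL_cy_c$, a function of $\bm W_\call$. Then $F=\sum_\sigma\omega_\sigma(\bm Z)\tilde y_\sigma$. Let $\overline F=\E(F\mid\bm W,\bm X)$, which averages over $U$ and depends only on $(\bm W_\call,\bm X)$. Since $\bm Z$ is independent of $\bm W_\call$, \eqref{eq:cal} gives
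\[
\E(\overline F\mid\bm W_\call)=\sum_\sigma\nu_\sigma\tilde y_\sigma=\sum_c\mu_cL_cy_c .
\]
This variable has mean $\overline Y_h$ and variance at most $B^2D$. In particular, $\widehat Y_h$ is unbiased when $\delta=0$.

Because $\sum_\sigma\omega_\sigma\le2$, the Cauchy--Schwarz inequality gives $F^2\le2\sum_\sigma\omega_\sigma\tilde y_\sigma^2$. Lemma \ref{lem:drop}, applied conditionally on $\bm W_\call$, yields
\[
\Var(\overline F\mid\bm W_\call)\le\theta\,\E(F^2\mid\bm W_\call)\le2\theta\sum_\sigma\nu_\sigma\tilde y_\sigma^2 .
\]
The right side has expectation at most $2\theta B^2\Lambda$. Hence $\Var(\overline F)\le B^2(D+2\theta\Lambda)$. The event $\cale$ is determined by $(\bm W,\bm X)$, so $\widehat Y_h=\E[I(\cale)\overline F\mid\bm W]$. By Jensen's inequality,
\begin{equation}\label{eq:defect}
\E\big(\widehat Y_h-\overline Y_h\big)^2\le\E\big(I(\cale)\overline F-\overline Y_h\big)^2\le\E\big(\overline F-\overline Y_h\big)^2+\delta B^2 .
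\end{equation}
Substituting $\theta=6Jr$ proves (b).

\emph{Tail bound.} If $\calh=\caln$, then $\theta>0$ and $|F|\le2B$. If also $\delta=0$, Lemma \ref{lem:drop} and Jensen's inequality give $\E\exp\{t(\widehat Y_h-\overline Y_h)\}\le\exp(2\theta B^2t^2)$. Markov's inequality with $t=\pm x/(4\theta B^2)$ proves (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
Here $D=0$, $\Lambda=1$ and $r\le q/p$. If $6Jr\le1$, apply Theorem \ref{thm:main}. Otherwise the stated bound exceeds one, and $\risk\le1$. Under complete randomization, $q\ge1/N$ and $q\to0$ force $N\to\infty$, so that $\delta\to0$.
\end{proof}

\subsection{Necessary and sufficient conditions}

For a set $\cala$ of cells, let $\beta(\cala)$ be the probability that none of them is observed. Set $y_c=1$ on $\cala$, or $y_c=-1$ on $\cala$, and set all other potential outcomes to zero. The two estimands are $\pm\mu(\cala)$, and the two data sets coincide when no cell of $\cala$ is observed. On that event the two squared errors of any estimator average at least $\mu(\cala)^2$. Therefore, under every design,
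\begin{equation}\label{eq:twopoint}
\risk\ge\mu(\cala)^2\beta(\cala).
\end{equation}
This is the one-set case of \citet[Theorem 4.1.2]{karwa26}.

\begin{proof}[Proof of Theorem \ref{thm:converse}]
(a) Let $\eta\ge0$ be the maximum of $\mu(\cala)-\{1-\beta(\cala)\}$ over sets of cells. At a maximizer, $x=\mu(\cala)$ lies in $[\eta,1]$ and $\beta(\cala)=1-x+\eta$. Since $x(1-x+\eta)-\eta=(x-\eta)(1-x)\ge0$, inequality \eqref{eq:twopoint} gives $\risk\ge x\eta\ge\eta^2$.

Apply Lemma \ref{lem:flow} with $\bm Z=\bm W$, the observed cells as $O(\bm W)$, and $\eps=\eta$. The measure $\mu'_c=\E\omega_c$ satisfies $\mu'\le\mu$ and has mass at least $1-\sqrt\risk$. The sum of $\omega_c(\bm W)$ over cells with $T\subseteq\sigma(c)$ is at most one, and it vanishes unless $\bm W$ agrees with $T$. Taking expectations proves (a).

(b) If $\risk\le\eps^2$, part (a) gives a measure of mass at least $1-\eps$ and congestion at most one, so $r(\eps)\le1$. For the upper bound we may assume $6Jr(\eps)\le1$. Apply Theorem \ref{thm:main} to a measure $\mu'$ attaining $r(\eps)$, after dropping cells of zero mass. The resulting estimator is unbiased for $\sum_c\mu'_cy_c$, which is within $\eps$ of $\overline Y_h$. Its variance is at most $12Jr(\eps)$.
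\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Statement (c) implies (a) by Special Case \ref{sc:bern}, and (a) implies (b) by \eqref{eq:twopoint}. Assume (b), and take interventions and designs as in (c), with all rates at least $p>0$. Fix $\eps\in(0,1)$, and form $\bm Z$ from $\bm X$ by subsampling with $\theta=\eps$. Let $O(\bm Z)$ be the set of cells whose pattern is revealed.

A set $\cala$ of cells with $\mu(\cala)\ge\eps$ involves at least $\eps M$ outcome units. Apply Lemma \ref{lem:compare} with $\xi_n=\{0,1\}$ with probability $\eps p$, and $\xi_n=\emptyset$ otherwise. It shows that $\Prob(O(\bm Z)\cap\cala\ne\emptyset)$ is at least the probability that one of these outcome units is fully treated under Bernoulli assignment with probability $\eps p$. By (b), far enough along the sequence this probability is at least $1-\eps$ for all such $\cala$. The hypothesis of Lemma \ref{lem:flow} then holds, since it is trivial when $\mu(\cala)<\eps$.

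With the weights from that lemma and $B=1$, put $F=\sum_c\omega_c(\bm Z)y_c$. Then $|F|\le1$ and $|\E F-\overline Y_h|\le\eps$. On $\cale$, only observed cells have positive weight, so $\E[I(\cale)F\mid\bm W]$ is an estimator. By Lemma \ref{lem:drop} and the argument for \eqref{eq:defect}, its mean squared error is at most $\eps^2+\eps+\delta$. Hence $\limsup\risk\le\eps^2+\eps$. Since $\eps$ is arbitrary, (c) follows.
\end{proof}

\subsection{The exact rate}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Take $B=1$, write $y_m=Y_m(\bm1)$, and let $\av$ denote the average over $m$. Put
\[
t=\frac{1-p}p,\qquad v=tq=(1-p)r,\qquad\eta=\frac{dq}{\eps^2},\qquad x=dv .
\]
We will use $q\le r$, $v\le r$ and $d^4r=\eps^3\le1$. In particular $x\le1$. The fractions $s_n=\av(a_{mn})$ satisfy $s_n\le q$ and $\sum_ns_n\le d$.

\emph{The projection has small entries.} The entries of $C$ lie in $[0,q^2]$, and row $n$ sums to at most $ds_n\le dq$. So $(C^2)_{nn}\le dq^3$. In the positive semidefinite order, $0\preceq\Pi\preceq C^2/(\eps q)^2$. Hence every entry of $\Pi$ has absolute value at most $\eta$. It follows that
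\[
\|\bm g_m\|^2\le\|\Pi\bm a_m\|^2=\bm a_m^\top\Pi\bm a_m\le d^2\eta .
\]
The vector $\bm e_m=\Pi\bm a_m-\bm g_m$ is supported on $\caln_m$, and its entries have absolute value at most $d\eta$.

\emph{Expansion.} Let $\chi_n=W_n/p-1$ and $\chi_T=\prod_{n\in T}\chi_n$. These products are orthogonal, with $\E\chi_T^2=t^{|T|}$. The IPW weight of unit $m$ equals $\sum_{T\subseteq\caln_m}\chi_T$. Since $\bm g_m$ vanishes on $\caln_m$, we have $\widetilde Y-\overline Y(\bm1)=S_1+S_2-S_3$, where
\begin{align*}
S_1&=\bm\chi^\top\big\{(\mathrm{Id}-\Pi)\av(y_m\bm a_m)+\av(y_m\bm e_m)\big\},\\
S_2&=\sum_{|T|\ge2}\chi_T\av\{y_mI(T\subseteq\caln_m)\},\\
S_3&=\sum_{|T|\ge2}\chi_T\sum_{n\in T}\av\{y_mg_{mn}I(T\setminus\{n\}\subseteq\caln_m)\}.
\end{align*}
All three terms have mean zero, and $S_1$ is orthogonal to the other two.

\emph{The linear term.} For a unit vector $\bm u$ in the range of $\mathrm{Id}-\Pi$,
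\[
\{\av(y_m\bm u^\top\bm a_m)\}^2\le\av\{(\bm u^\top\bm a_m)^2\}=\sum_ns_nu_n^2+\bm u^\top C\bm u\le(1+\eps)q .
\]
Also $\|\av(y_m\bm e_m)\|^2\le(d\eta)^2\sum_ns_n^2\le d^3\eta^2q\le\eps^2q$, because $d^{3/2}\eta\le d^4r/\eps^2=\eps$. Therefore
\[
\E S_1^2\le v\big(\sqrt{1+\eps}+\eps\big)^2\le v(1+6\eps).
\]

\emph{The other terms.} A set of size $j$ lies in at most a fraction $q^j$ of the intervention sets, and an intervention set has at most $d^j/j!$ subsets of size $j$. So
\[
\E S_2^2\le\sum_{j\ge2}\frac{x^j}{j!}\le x^2\le\eps v .
\]
For $|T|=j+1$, two applications of the Cauchy--Schwarz inequality bound the squared coefficient of $\chi_T$ in $S_3$ by
\[
(j+1)\,q^j\sum_{n\in T}\av\{g_{mn}^2I(T\setminus\{n\}\subseteq\caln_m)\}.
\]
Multiplying by $t^{j+1}$ and summing over $T$ gives
\[
\E S_3^2\le td^2\eta\sum_{j\ge1}(j+1)\frac{x^j}{j!}\le6x\,td^2\eta=\frac{6d^4v^2}{\eps^2}\le6\eps v .
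\]
Altogether $\Var(\widetilde Y)\le\E S_1^2+2\E S_2^2+2\E S_3^2\le v(1+20\eps)$.

This bound increases with $d$ and $r$, so it holds over the whole class of graphs in the statement. The matching lower bound is Proposition \ref{prop:lower}(a) with $k=\lceil1/(pr)\rceil$.
\end{proof}

\subsection{Examples and lower bounds}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
The graph has $q\le1/k$, so the first claim follows from Corollary \ref{cor:all}. Let $K_j$ and $K_j'$ be the numbers of treated units in group $j$ of the two copies. Put $Q=\prod_j(2K_j/k)$ and $Q'=\prod_j(2K_j'/k)$.

If all outcomes equal one, the IPW estimator is $(Q+Q')/2$. For $z\in[0,2]$,
\[
\sqrt z=\frac{1+z}2-\frac{(z-1)^2}{2(1+\sqrt z)^2}\le\frac{1+z}2-\frac{(z-1)^2}{12}.
\]
Since $2K_j/k$ has mean one and variance $1/k$, we get $\E\sqrt Q\le\{1-1/(12k)\}^d\to0$. The same holds for $Q'$.

For the second set of outcomes, all the counts are positive with probability at least $1-2d2^{-k}\to1$. On that event, the H\'ajek estimator equals $(Q-Q')/(Q+Q')=\tanh(\frac12\sum_j\zeta_j)$, where $\zeta_j=\log(K_j/K_j')$. Define $\zeta_j=0$ if either count is zero, so that the $\zeta_j$ are independent and symmetric. When both counts are positive, $|\zeta_j|\ge|K_j-K_j'|/k$. By the central limit theorem, $\Prob(|\zeta_j|\ge k^{-1/2})\ge2c$ for some constant $c>0$ and all large $k$. So with probability tending to one, at least $cd$ indices have $|\zeta_j|\ge k^{-1/2}$.

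By \citet{erdos}, a sum of $\ell$ numbers of absolute value at least $a$, with independent fair signs, lies in any given open interval of length $2a$ with probability at most $2^{-\ell}\binom{\ell}{\lfloor\ell/2\rfloor}\le\ell^{-1/2}$. Condition on all the $|\zeta_j|$ and on the signs of the smaller terms. For each fixed $x$ this gives $\Prob(|\sum_j\zeta_j|\le x)=O(\sqrt{k/d})+o(1)\to0$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Special Case \ref{sc:random}]
For a set of size $t\le d$, the number of intervention sets containing it is binomial with mean at most $M(d/N)^t$. Put $x_t=\max\{6M(d/N)^t,\,2t\log_2N\}$. By the Chernoff bound, this number reaches $x_t$ with probability at most $2^{-x_t}\le N^{-2t}$. There are at most $N^t$ sets of size $t$, so the total failure probability is at most $\sum_{t\ge1}N^{-t}=1/(N-1)$. If there is no failure, $q\le\max_{t\le d}(x_t/M)^{1/t}$, which is at most the stated bound.
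\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
In the grid, let $n(m)$ be the member of $\caln_m$ in the first group.

(a) No intervention set is fully treated if some group has no treated unit. This has probability $1-\{1-(1-p)^k\}^d$. Inequality \eqref{eq:twopoint}, applied to the set of all cells, gives the second lower bound.

For the first, we use the beta prior of \citet{hodges}. Put $b=\sqrt{pk}=r^{-1/2}$. Draw $\vartheta\sim\mathrm{Beta}(b/2,b/2)$, and then independent signs $\zeta_1,\dots,\zeta_k$ that equal $1$ with probability $\vartheta$. Set $Y_m(\bm1)=\zeta_{n(m)}$, and set all other potential outcomes to zero. The estimand is $k^{-1}\sum_n\zeta_n$. The data are a function of $\bm W$ and the signs of the $K$ treated units in the first group.

We have $\E\{4\vartheta(1-\vartheta)\}=b/(b+1)$. After $K$ signs are seen, the expected posterior variance of $2\vartheta$ is $b/\{(b+1)(b+K)\}$. Given $K$, the Bayes risk is therefore at least
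\[
\frac1{k^2}\,\frac b{b+1}\Big\{k-K+\frac{(k-K)^2}{b+K}\Big\}=\frac b{b+1}\,\frac{k+b}{k^2}\,\frac{k-K}{b+K}.
\]
This is convex in $K$, and $\E K=pk=b^2$. Jensen's inequality gives $\risk\ge(1-p)/(b+1)^2=(1-p)r/(1+\sqrt r)^2$.

When all outcomes equal one, the IPW estimator is $\prod_j\{K_j/(pk)\}$, where $K_j$ counts the treated units in group $j$. The factors are independent, with mean one and second moment $1+(1-p)r$.

(b) Let $\zeta_{n,a}$ be $2k$ independent fair signs, indexed by the units of the first group and the two treatment levels. Set $Y_m(\bm w)=\zeta_{n(m),w_{n(m)}}$. The effect is $k^{-1}\sum_n(\zeta_{n,1}-\zeta_{n,0})$. Every assignment leaves $k$ of the signs unobserved, so the Bayes risk is $1/k$ under every design.

(c) We use an intersecting spread family of the kind constructed by \citet{lsz}. Take $g=k^k$ groups of $k$ intervention units. Include one outcome unit for each set made of one whole group and one unit from each other group. These sets have size $g+k-1$.

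Consider a set $S$ of size $t\ge1$. If it has at most one unit in each group, the fraction of intervention sets containing it is
\[
(1-t/g)k^{-t}+(t/g)k^{-(t-1)}\le(1+t)k^{-t}\le(2/k)^t .
\]
If it has $j\ge2$ units in one group and at most one in every other group, the fraction is $g^{-1}k^{-(t-j)}\le k^{-t}$, since $j\le k$. In all other cases the fraction is zero. Hence $q\le2/k$.

Any two intervention sets meet, because one contains a whole group and the other meets every group. So no assignment makes one intervention set fully treated and another fully untreated. Set $Y_m(\bm1)=\zeta_1$ and $Y_m(\bm0)=\zeta_0$ for all $m$, with independent fair signs, and set all other potential outcomes to zero. The effect is $\zeta_1-\zeta_0$. At least one sign is always unobserved, so the Bayes risk is at least one under every design.
\end{proof}

\end{document}
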